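\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\oy}{\overline{Y}}
\newcommand{\ow}{\overline{W}}
\newcommand{\htau}{\hat\tau_{\mathrm{did}}}
\newcommand{\hv}{\widehat{\mathbb{V}}_{\mathrm{did}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{comments}{Comment}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{Design-based Variances under Staggered Adoption:\\
A Proof by Pairwise Independence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper we give a short proof of the theorems of Athey and Imbens on
the mean, the exact variance, and the conservative variance estimator of the
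Difference-In-Differences estimator with randomly assigned adoption dates.
We alter the experiment on $N$ units so that, with probability $1/N$, a single
random unit takes the place of all the others. This makes the observations
pairwise independent, so that their variances add. Conditioning on whether the
alteration took place then gives the exact randomization variance. The proof
computes no covariance and uses no formula from finite population sampling.
\end{abstract}

\section{Introduction}

In this paper we revisit the finite sample theory of the
Difference-In-Differences (DID) estimator for panels in which each unit starts
treatment at some date and never leaves it. \citet{AI} hold the potential
outcomes fixed and assign the starting dates completely at random. They show
that the estimator is unbiased for a weighted sum of average causal effects,
find its exact variance, and construct a conservative estimator of that variance
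(their Theorems 1--3). We prove all three theorems from first principles, under
the same hypotheses and with the same numbering.

The substantial part is the variance. The DID estimator is a sum of cohort
averages, and these are dependent because a unit that is in one cohort cannot be
in another. We remove this dependence, for all purposes involving second
moments, by tossing a coin. With probability $1-1/N$ we run the actual
experiment. With probability $1/N$ we fill every position in every cohort with
copies of one random unit. Any two positions now hold the same unit exactly as
often as two independent draws would, and in fact they are independent. The
variance in the altered experiment can therefore be read off, and it is a
weighted average of the variance we want and the variance of a unit-level causal
effect. The same coin shows that the sample variance in each cohort is unbiased.

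The variance formula itself has a long history. It is due to \citet{Neyman} for
two treatment groups. The compact form (\ref{eq:compact}) below is a case of
Theorem 3 in \citet{LD}, on whose results \citet{RS} build in the staggered
setting. The usual derivations evaluate cross moments of the assignment and then
collect terms (e.g., \citealp[Theorem 2]{Hoeffding};
\citealp[Proposition 1]{Freedman}; \citealp[Chapter 6]{IR}; \citealp{MDR}).
Recent work recovers Neyman's variance estimator from constructions for general
designs \citep{KR,PW}. The argument closest to ours is that of \citet{DLM}, who
also apply the law of total variance to an auxiliary experiment with independent
observations, in their case a sample from a super-population.
Section \ref{sec:compare} compares the proofs. The distribution we use is not new
either. For $N=3$ it is the textbook example of pairwise without mutual
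independence, made of the six permutations of three letters and the three
constant triples (\citealp[Section IX.1]{Feller};
\citealp[Section 1.3]{CB}), and relating draws with and without replacement by
conditioning on repeats is standard (e.g., \citealp{DF}). Our contribution is the
use of this distribution to derive the randomization variance, which we have not
seen elsewhere.

\section{Set Up}

There are $N$ units $i$ and $T$ periods $t$. The fixed number $Y_{it}(a)$ is the
outcome unit $i$ would have in period $t$ if it adopted the treatment at date
$a\in\{1,\ldots,T,\infty\}$, where $\infty$ stands for never. We observe the
date $A_i$, the exposure $W_{it}=\mathbf{1}_{A_i\le t}$, and the outcome
$Y_{it}=Y_{it}(A_i)$. Population averages and average causal effects are written
\[
\oy_t(a)=\frac1N\sum_{i=1}^N Y_{it}(a),\qquad
\tau_{t,aa'}=\oy_t(a')-\oy_t(a).
\]
Let $\A$ be the set of dates that the design uses, and let $K$ be their number.
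Sums over $a$ run over $\A$. \citet{AI} state their theorems for the case where
all dates are used, $K=T+1$; allowing fewer costs nothing. The $N_a$ units with
$A_i=a$ form \emph{cohort} $a$, and their average outcome in period $t$ is
$\oy_{t,a}$. We put $\hat\tau_{t,aa'}=\oy_{t,a'}-\oy_{t,a}$.

\section{Assumptions}

The assumptions are those of \citet{AI}. Only the first is needed for the
results on the variance.

\subsection{The Design Assumption}

\begin{assumption}\label{as:random}{\sc (Random Adoption Date)}
The cohort sizes $N_a\ge1$, $a\in\A$, are fixed, and $(A_1,\ldots,A_N)$ is
uniformly distributed over the assignments with these sizes.
\end{assumption}

\subsection{Restrictions on the Potential Outcomes}

\begin{assumption}\label{as:anticipation}{\sc (No Anticipation)}
$Y_{it}(a)=Y_{it}(\infty)$ whenever $a>t$.
\end{assumption}

\begin{assumption}\label{as:history}{\sc (Invariance to History)}
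$Y_{it}(a)=Y_{it}(1)$ whenever $a\le t$.
\end{assumption}

\begin{assumption}\label{as:time}{\sc (Constant Treatment Effect over Time)}
For each $i$, the difference $Y_{it}(1)-Y_{it}(\infty)$ does not vary with $t$.
\end{assumption}

\noindent
Under Assumption \ref{as:time} we write $\tau_{\infty1}$ for the common value of
the $\tau_{t,\infty1}$.

\section{The Difference-In-Differences Estimator: Mean and Variance}

This section states the results. The Appendix contains the complete proofs.

\subsection{The Estimator}

The estimator $\htau$ is the least squares coefficient on $W_{it}$ in the
regression of $Y_{it}$ on $W_{it}$ and on unit and period indicators. Let
\[
\dot W_{it}=W_{it}-\ow_{i\cdot}-\ow_{\cdot t}+\ow,\qquad
D=\sum_{i,t}\dot W_{it}^2,
\]
where the bars denote averages over periods, over units, and over both. We
suppose throughout that $\htau$ is defined, that is, $D>0$. In particular
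$N\ge2$. The averages $\ow_{\cdot t}$ and $\ow$ depend only on the cohort sizes,
so $\dot W_{it}=g(t,A_i)$ for a non-random function $g$. Hence
$D=\sum_{t,a}N_a\,g(t,a)^2$ is non-random, and so are the weights
\[
\gamma_{t,a}=\frac{N_a\,g(t,a)}{D},\qquad
\gamma_{t,+}=\sum_{a\le t}\gamma_{t,a}.
\]
These are the weights of \citet{AI}. We need three facts about them.

\begin{lemma}\label{lem:weights}{\sc (Weights)}
\[
\htau=\sum_{t,a}\gamma_{t,a}\oy_{t,a},\qquad
\sum_a\gamma_{t,a}=0\ \text{ for each } t,\qquad
\sum_t\gamma_{t,+}=1 .
\]
\end{lemma}

\subsection{The Interpretation of the Estimator}

\begin{theorem}\label{thm:mean}
Under Assumption \ref{as:random}, $(i)$
$\E[\hat\tau_{t,aa'}]=\tau_{t,aa'}$ for all $t$ and all $a,a'\in\A$, and $(ii)$
\[
\E[\htau]=\sum_t\gamma_{t,+}\tau_{t,\infty1}
+\sum_t\sum_{a>t}\gamma_{t,a}\tau_{t,\infty a}
-\sum_t\sum_{a\le t}\gamma_{t,a}\tau_{t,a1}.
\]
This expectation equals
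\begin{itemize}
\item[$(iii)$] $\sum_t\sum_{a\le t}\gamma_{t,a}\tau_{t,\infty a}$ under
Assumptions \ref{as:random}--\ref{as:anticipation},
\item[$(iv)$] $\sum_t\gamma_{t,+}\tau_{t,\infty1}$ under
Assumptions \ref{as:random}--\ref{as:history},
\item[$(v)$] $\tau_{\infty1}$ under Assumptions \ref{as:random}--\ref{as:time}.
\end{itemize}
\end{theorem}

\subsection{The Randomization Variance of the Estimator}

Aggregate the potential outcomes over periods, and then over dates:
\[
Y_i(a)=\sum_t\gamma_{t,a}Y_{it}(a),\qquad \tau_i=\sum_aY_i(a).
\]
Let $\oy_a$ be the average of $Y_i(a)$ over cohort $a$. By
Lemma \ref{lem:weights},
\begin{equation}\label{eq:unit}
\htau=\sum_a\oy_a,\qquad
\tau_i=\sum_{t,a}\gamma_{t,a}\bigl(Y_{it}(a)-Y_{it}(\infty)\bigr),
\end{equation}
so $\tau_i$ is a weighted causal effect for unit $i$. Let $S_a^2$, $S_\tau^2$ and
$V_{a,a'}^2$ be the variances over all $N$ units, with divisor $N-1$, of
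$Y_i(a)$, of $\tau_i$, and of $Y_i(a)+Y_i(a')$, respectively.

Think of cohort $a$ as a set $J_a$ of $N_a$ seats, with $N$ seats in all, and let
$U_j$ be the unit in seat $j$. Assumption \ref{as:random} is realized by taking
$(U_1,\ldots,U_N)$ to be a uniform random permutation, because every assignment
comes from the same number, $\prod_aN_a!$, of permutations. In these terms
\begin{equation}\label{eq:seats}
\htau=\sum_a\frac1{N_a}\sum_{j\in J_a}Y_{U_j}(a).
\end{equation}
The right side still makes sense if a unit has more than one seat. This allows
the following thought experiment.

\begin{lemma}\label{lem:coin}{\sc (One Coin Toss)}
Toss a coin that shows tails with probability $1/N$. On heads, seat the units by
a uniform random permutation. On tails, draw one unit $I$ uniformly and give it
every seat. Then $U_1,\ldots,U_N$ are pairwise independent, and each is uniform
on $\{1,\ldots,N\}$.
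\end{lemma}

On heads (\ref{eq:seats}) is the actual estimator, and on tails it is $\tau_I$.
Computing its variance with and without looking at the coin gives the main
result.

\begin{theorem}\label{thm:variance}
Under Assumption \ref{as:random},
\begin{align}
\V(\htau)&=\sum_a\frac{S_a^2}{N_a}-\frac{S_\tau^2}{N}\label{eq:compact}\\
&=\sum_aS_a^2\left(\frac1{N_a}+\frac{K-2}{N}\right)
-\sum_{a<a'}\frac{V_{a,a'}^2}{N}.\label{eq:AI}
\end{align}
In particular, $\V(\htau)\le\sum_aS_a^2/N_a$.
\end{theorem}

\noindent
When all dates are used, $K-2=T-1$ and (\ref{eq:AI}) is the expression in
\citet{AI}.

\medskip\noindent{\sc Example:}
Take $T=2$ and $\A=\{2,\infty\}$. Then $Y_i(2)=Y_{i2}(2)-Y_{i1}(2)$ and
$Y_i(\infty)=Y_{i1}(\infty)-Y_{i2}(\infty)$. On heads we compare the gains of
adopters with those of non-adopters. On tails we compare unit $I$ with itself,
which under no anticipation gives $\tau_I=Y_{I2}(2)-Y_{I2}(\infty)$.
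Equation (\ref{eq:compact}) is Neyman's formula applied to the gains, and its
unidentified last term is the contribution of tails. $\square$

\subsection{Estimating the Randomization Variance}

Let $s_a^2$ be the sample variance, with divisor $N_a-1$, of the observed values
$Y_i(a)$ in cohort $a$. The variance estimator of \citet{AI}, which is defined
when all $N_a\ge2$, is
\[
\hv=\sum_a\frac{s_a^2}{N_a}.
\]

\begin{theorem}\label{thm:conservative}
Under Assumption \ref{as:random}, with all $N_a\ge2$,
\[
\E\bigl[\hv\bigr]=\V(\htau)+\frac{S_\tau^2}{N}\ \ge\ \V(\htau).
\]
\end{theorem}

\begin{comments}
Thus $\hv$ is unbiased exactly when $\tau_i$ is the same for all units. By
(\ref{eq:unit}) this is so whenever the effects $Y_{it}(a)-Y_{it}(\infty)$ do not
depend on $i$. This agrees with \citet{LD}, and it corrects a side remark in
Section 4.4 of the 2018 version of \citet{AI}, according to which constant effects
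do not give a simple case of unbiasedness. $\square$
\end{comments}

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

\citet{AI} take as given the variance of a mean sampled without replacement and
Neyman's two-group formula. From these they solve for the covariance of two
cohort means, sum over cohorts, and prove a separate inequality to get the upper
bound.

The shortest direct route we know goes through Proposition 1 of
\citet{Freedman}. It has four steps: find the variance of each cohort mean, with
its finite population correction; find the covariance of two cohort means;
recombine the corrections and the covariances into $-S_\tau^2/N$; and show that
$s_a^2$ is unbiased under sampling without replacement. Working with a general
permutation sum, as in \citet{Hoeffding}, merges the first two steps, but the
cross terms must still be evaluated and summed. Here the first three steps are
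replaced by the single equation (\ref{eq:twoways}), and the fourth by the remark
that $s_a^2=0$ on tails. The only two-seat calculation is the line that proves
Lemma \ref{lem:coin}. Pairs within a cohort and pairs across cohorts are treated
alike, and $S_\tau^2$ enters as a variance from the start, so that the upper
bound needs no argument.

\citet{DLM}, who treat two groups, also avoid evaluating cross moments. Because
their auxiliary experiment redraws the population, it yields the formula only on
average over populations. To recover it for a given population they expand the
discrepancy as a quadratic form, reduce its coefficients by symmetry, and use a
completeness argument. Our auxiliary experiment stays within the given
population, and that second stage is not needed.

\section{Conclusion}

Complete randomization is a pairwise independent design conditioned on an event
of probability $1-1/N$. On the complementary event the DID estimator equals the
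weighted causal effect of one random unit, and its estimated variance is zero.
The exact variance and the bias of the variance estimator both follow from these
observations. The variance argument uses nothing about the weights except that
they are fixed, so it applies equally to any fixed linear combination of
cohort-by-period means.

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\centerline{\sc Appendix}
\medskip

\noindent{\bf Proof of Lemma \ref{lem:weights}:}
The array $\dot W$ has zero row and column sums, so it is orthogonal to the unit
and period indicators, and $W-\dot W$ is a linear combination of these
indicators. Hence
\[
\sum_i\dot W_{it}=0,\qquad \sum_{i,t}\dot W_{it}W_{it}=D.
\]
Moreover $\dot W$ lies in the span of the regressors, so it is orthogonal to the
least squares residual. Therefore $\sum_{i,t}\dot W_{it}Y_{it}=\htau D$. Divide
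these three equations by $D$ and group the units by cohort. $\square$

\bigskip\noindent{\bf Proof of Theorem \ref{thm:mean}:}
Each unit is in cohort $a$ with probability $N_a/N$, so
$\E[\oy_{t,a}]=\oy_t(a)$. This gives $(i)$ and, by Lemma \ref{lem:weights},
\begin{equation}\label{eq:mean}
\E[\htau]=\sum_{t,a}\gamma_{t,a}\oy_t(a)
=\sum_{t,a}\gamma_{t,a}\tau_{t,\infty a}.
\end{equation}
For $(ii)$, substitute $\tau_{t,\infty a}=\tau_{t,\infty1}-\tau_{t,a1}$ in the
terms with $a\le t$. In the last sum in (\ref{eq:mean}),
Assumption \ref{as:anticipation} makes the terms with $a>t$ vanish, which is
$(iii)$. Assumption \ref{as:history} gives
$\tau_{t,\infty a}=\tau_{t,\infty1}$ in the remaining terms, which is $(iv)$.
Assumption \ref{as:time} and $\sum_t\gamma_{t,+}=1$ then give $(v)$. $\square$

\bigskip\noindent{\bf Proof of Lemma \ref{lem:coin}:}
For seats $j\ne k$, the probability that $(U_j,U_k)=(i,i')$ is
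\[
\frac{N-1}{N}\cdot\frac1{N(N-1)}\quad\text{if } i\ne i',\qquad\qquad
\frac1N\cdot\frac1N\quad\text{if } i=i'.
\]
Both equal $1/N^2$. $\square$

\bigskip\noindent{\bf Proof of Theorem \ref{thm:variance}:}
Let $q=(N-1)/N$. This is the probability of heads, and it also converts the
divisor $N-1$ to $N$: for a uniformly drawn unit $I$, the variables $Y_I(a)$ and
$\tau_I$ have variances $qS_a^2$ and $qS_\tau^2$.

Let $Z$ be the right side of (\ref{eq:seats}) in the experiment of
Lemma \ref{lem:coin}. Its summands are pairwise independent, so their variances
add. On the other hand, $Z$ is distributed as $\htau$ on heads and equals
$\tau_I$ on tails. Each $U_j$ is uniform in both cases, so the two conditional
means of $Z$ agree, and $\V(Z)$ is the expected conditional variance. Thus
\begin{equation}\label{eq:twoways}
\sum_a\frac{qS_a^2}{N_a}\;=\;\V(Z)\;=\;q\,\V(\htau)+\frac1N\,qS_\tau^2 .
\end{equation}
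Cancelling $q$ proves (\ref{eq:compact}) and the upper bound.

To rewrite the result as (\ref{eq:AI}), note that any $K$ numbers $x_a$ satisfy
\[
\sum_{a<a'}(x_a+x_{a'})^2=(K-2)\sum_ax_a^2+\Bigl(\sum_ax_a\Bigr)^2,
\]
since on each side $x_a^2$ has coefficient $K-1$ and $x_ax_{a'}$ has coefficient
$2$. Take $x_a$ to be $Y_i(a)$ minus its population mean, sum over $i$, and divide
by $N-1$. This gives $\sum_{a<a'}V_{a,a'}^2=(K-2)\sum_aS_a^2+S_\tau^2$, which
turns (\ref{eq:compact}) into (\ref{eq:AI}). $\square$

\bigskip\noindent{\bf Proof of Theorem \ref{thm:conservative}:}
The sample variance $s_a^2$ is the average of
$\frac12\bigl(Y_{U_j}(a)-Y_{U_k}(a)\bigr)^2$ over distinct seats $j,k\in J_a$. In
the experiment of Lemma \ref{lem:coin} each such term has expectation $qS_a^2$,
because $U_j$ and $U_k$ are independent and uniform. On tails every term is zero,
so the same expectation is also $q\,\E[s_a^2]$, where $\E$ refers to the actual
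design. Hence $\E[s_a^2]=S_a^2$, and the claim follows from (\ref{eq:compact}).
$\square$

\newpage
\begin{thebibliography}{99}

\bibitem[Athey and Imbens(2018)]{AI}
S.~Athey and G.~W. Imbens.
Design-based analysis in difference-in-differences settings with staggered
adoption. arXiv preprint, August 2018. Published in
\emph{Journal of Econometrics}, 226:62--79, 2022.

\bibitem[Casella and Berger(2002)]{CB}
G.~Casella and R.~L. Berger.
\emph{Statistical Inference}. Duxbury, second edition, 2002.

\bibitem[Diaconis and Freedman(1980)]{DF}
P.~Diaconis and D.~Freedman.
Finite exchangeable sequences.
\emph{Annals of Probability}, 8:745--764, 1980.

\bibitem[Ding et~al.(2017)]{DLM}
P.~Ding, X.~Li, and L.~W. Miratrix.
Bridging finite and super population causal inference.
\emph{Journal of Causal Inference}, 5(2), 2017. arXiv:1702.08615.

\bibitem[Feller(1968)]{Feller}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume~I.
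Wiley, third edition, 1968.

\bibitem[Freedman(2008)]{Freedman}
D.~A. Freedman.
On regression adjustments in experiments with several treatments.
\emph{Annals of Applied Statistics}, 2:176--196, 2008.

\bibitem[Hoeffding(1951)]{Hoeffding}
W.~Hoeffding.
A combinatorial central limit theorem.
\emph{Annals of Mathematical Statistics}, 22:558--566, 1951.

\bibitem[Imbens and Rubin(2015)]{IR}
G.~W. Imbens and D.~B. Rubin.
\emph{Causal Inference for Statistics, Social, and Biomedical Sciences}.
Cambridge University Press, 2015.

\bibitem[Klosin and Roth(2026)]{KR}
S.~Klosin and J.~Roth.
Simple standard errors for complicated (quasi-)experimental designs.
arXiv:2610.12674, 2026.

\bibitem[Li and Ding(2017)]{LD}
X.~Li and P.~Ding.
General forms of finite population central limit theorems with applications to
causal inference.
\emph{Journal of the American Statistical Association}, 112:1759--1769, 2017.

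\bibitem[Mukerjee et~al.(2016)]{MDR}
R.~Mukerjee, T.~Dasgupta, and D.~B. Rubin.
Causal inference in rebuilding and extending the recondite bridge between finite
population sampling and experimental design. arXiv:1606.05279, 2016.

\bibitem[Neyman(1923)]{Neyman}
J.~Neyman.
On the application of probability theory to agricultural experiments. Essay on
principles. Section 9. 1923. Translated in
\emph{Statistical Science}, 5:465--472, 1990.

\bibitem[Park and Wager(2026)]{PW}
B.~Park and S.~Wager.
Neyman jackknife: Design-based variance estimation for causal inference under
interference. arXiv:2604.24017, 2026.

\bibitem[Roth and Sant'Anna(2023)]{RS}
J.~Roth and P.~H.~C. Sant'Anna.
Efficient estimation for staggered rollout designs.
\emph{Journal of Political Economy Microeconomics}, 1(4), 2023.
arXiv:2102.01291.

\end{thebibliography}

\end{document}
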